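\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\lD}{\underline{D}}
\newcommand{\uD}{\overline{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}

\begin{document}

\title[An exact Lipschitz criterion for the optimal value function]
{An exact Lipschitz criterion for the optimal value function in normed
spaces, with active constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the lower Dini derivative of the optimal value function $v$ of a
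constrained parametric problem by a quantity computed at a single optimal
solution. The bound requires no constraint qualification and holds at all but
countably many points of every line. Under mild differentiability in the
parameter, it is exact for problems with Lagrange multipliers of saddle point
type or with exact penalties. For continuous $v$, this gives necessary and
sufficient conditions for Lipschitz continuity, with the best constant, in
any normed parameter space. In particular, a theorem of Ochoa and Vera de
Serio holds without reflexivity or smoothness of the space, and extends to
active constraints. We also obtain an integral envelope formula and, in finite
dimensions, a characterization of the Sobolev regularity of $v$.
\end{abstract}

\maketitle

\section{Introduction}

Let $(X,\rho)$ be a metric space and let $U$ be an open subset of a real
normed space $\Y$. A function $f:X\times U\to\R$ and a mapping
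$\Phi:U\to 2^X$ determine the family of problems
\begin{equation}\label{problem}
(P_u):\qquad \text{minimize } f(x,u)\ \text{ over } x\in\Phi(u),
\end{equation}
with optimal values and optimal sets
\[
v(u):=\inf_{x\in\Phi(u)}f(x,u),\qquad
S(u):=\{x\in\Phi(u):f(x,u)=v(u)\}.
\]
Typically $\Phi(u)=\{x:G(x,u)\in K\}$, where $G$ takes values in a normed
space $\Z$ and $K\subset\Z$. The Lagrangian is
$L(x,\lambda,u):=f(x,u)+\langle\lambda,G(x,u)\rangle$.

Our main result, Theorem \ref{main}, describes when a continuous $v$ is
Lipschitz with a given constant $C$. Its simplest form is the following. For
every $u$, choose \emph{one} optimal solution $x$ and \emph{one} multiplier
$\lambda$, for instance a local saddle point of the Lagrangian or of the
augmented Lagrangian. Then, under weak separability and differentiability
assumptions, $v$ is $C$-Lipschitz on a convex set $U$ if and only if
\[
D_dL(x,\lambda,u)\geq -C
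\]
for every unit direction $d\in\Y$ and essentially every $u$. The choices may
be discontinuous and the multipliers unbounded. The data need not be
differentiable in $x$, and their derivatives in $u$ need not be continuous in
$u$ or locally bounded. The general form of the theorem does not require
multipliers.

The Lipschitz continuity of $v$ has a long history; see \cite{BS} and
\cite{M}. In $\R^n$ it was derived from the Mangasarian--Fromovitz condition
in \cite{GD}, and from weaker rank conditions, R-regularity, or directional
conditions in \cite{GLYZ}, \cite{MM} and \cite{BY}. In infinite dimensions we
mention the criterion in \cite[Theorem 4.12]{LMNW}, based on the Aubin
property of $\Phi$, and the recent subdifferential estimates of Mao and Ye
\cite{MY} for locally Lipschitz data in Asplund spaces. These works impose
regularity on the constraints, either at all the relevant solutions or at a
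solution where $S$ has an inner continuity property. Their conditions can be
tested at a single parameter. Ours must be tested throughout $U$, but at one
solution only, and $\Phi$ may fail to be lower semicontinuous. Integral
envelope formulas were proved by Milgrom and Segal \cite{MS}, for saddle
functions under equidifferentiability and a uniform integrable bound, and for
convex programs under Slater's condition. Bolte, Pauwels and Traor\'e
\cite{BPT} obtain a chain rule with arbitrary Karush--Kuhn--Tucker multipliers
for definable problems under Robinson's condition. Our class of multipliers is
smaller than theirs, but our envelope formula needs none of these hypotheses.

The starting point of this paper is the theorem of Ochoa and Vera de Serio
\cite[Theorem 4.5]{OV}. It asserts that $v$ is locally Lipschitz provided
that:
\begin{enumerate}
\item[(a)] $\Y$ is reflexive and has a Fr\'echet differentiable function
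comparable to its distance;
\item[(b)] $f$ is continuous and inf-compact;
\item[(c)] $D_df(x,u)$ exists, is lower semicontinuous in $x$, and has a
locally uniform lower bound over all $x\in S(u)$ and all unit $d$;
\item[(d)] $\Phi$ is constant, or $G(x,u)\in\operatorname{int}K$ for all
$x\in S(u)$.
\end{enumerate}
We remove (a), weaken (b), and allow the active constraints that (d) excludes.
The bound in (c) is needed only at one solution and for essentially every
parameter, and it then becomes necessary as well as sufficient. The argument
of \cite{OV} uses viscosity solutions and cannot be adapted for this purpose.
Indeed, the Lipschitz criterion for viscosity subsolutions fails in every
non-Asplund space (Remark \ref{asplund}). Moreover, under (a)--(d), $v$ need
not be a viscosity subsolution of the equation considered there (Example
\ref{notvisc}). Thus our proof also fills a gap in that of
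\cite[Theorem 4.5]{OV}.

We work instead with a Dini inequality that may fail at countably many points
of each line. The parameters are sorted into countably many classes, on each
of which the same local optimality inequality holds. All but countably many
points of a class are one-sided limits of other points of that class, and this
takes the place of a constraint qualification. Countability arguments of this
kind go back to W.~H. and G.~C. Young (see \cite{S}). A related one, on the
isolated points of a selection of saddle points, is used in
\cite[Theorem 4]{MS}.

Section 2 fixes the notation. Section 3 recalls how a Dini inequality yields
Lipschitz continuity. Section 4 shows that $v$ satisfies such an inequality,
proves its exactness, and contains the main theorem. Section 5 treats finite
dimensional parameters and gives examples on the role of the assumptions.

\section{Notation and preliminaries}

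\subsection{Basic notation}

We write $B(x,\eta)$ for an open ball, $\Z^*$ for the dual of $\Z$, and $|A|$
for the outer Lebesgue measure of $A\subset\R$. The letter $d$ always denotes
a unit vector of $\Y$. The Dini derivatives of $w:U\to\R$ are
\[
\lD_dw(u):=\liminf_{s\downarrow0}\frac{w(u+sd)-w(u)}{s},\qquad
\uD_dw(u):=\limsup_{s\downarrow0}\frac{w(u+sd)-w(u)}{s}.
\]
We write $D_dw(u)$ when the limit exists and is finite; for vector valued maps
the limit is taken in norm. For $h$ defined on $X\times U$ we put
$h_x:=h(x,\cdot)$. Directional derivatives are always taken in $u$. We
abbreviate lower semicontinuous to lsc.

\subsection{Exceptional sets}

A \emph{$d$-line} is a set $\ell=U\cap(u_0+\R d)$. We identify it with an open
subset of $\R$ through $t\mapsto u_0+td$.

\begin{defn}
A property of $u\in U$ holds \emph{nearly everywhere (n.e.) along $d$} if it
fails at no more than countably many points of each $d$-line. It holds
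\emph{essentially along $d$} if the $d$-lines on which it holds almost
everywhere have dense union in $U$.
\end{defn}

By Fubini's theorem, a property that holds a.e.\ in $U\subset\R^m$ holds
essentially along every $d$. The same is true in a separable Banach space if
it holds outside a Haar null set $N$, that is, a Borel set all of whose
translates are null for some Borel probability measure $\mu$. Indeed, for each
$u$, the line $u+y+\R d$ meets $N$ in a null set for $\mu$-a.e.\ $y$, and such
$y$ can be taken arbitrarily close to a fixed point of the support of $\mu$.

A real function has only countably many corners. The next lemma gives one
exceptional set for the convex corners of a whole family.

\begin{lemma}\label{corner}
Let $h:X\times U\to\R$, let $X_1\subset X$ be separable, and let $\ell$ be a
$d$-line. For all $u\in\ell$ outside a countable set,
\[
\lD_dh_x(u)\leq-\lD_{-d}h_x(u)
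\]
at every $x\in X_1$ at which both functions $x'\mapsto\lD_{\pm d}h_{x'}(u)$
are lsc.
\end{lemma}

\begin{proof}
Let $X_0$ be countable and dense in $X_1$. Suppose that the inequality fails
at $u=u_0+td$ for such an $x$. Then $\lD_dh_x(u)>q$ and $\lD_{-d}h_x(u)>-q$
for some $q\in\Q$. By lower semicontinuity, both inequalities hold with some
$\xi\in X_0$ in place of $x$. Hence $t$ is a strict local minimizer of
$\tau\mapsto h(\xi,u_0+\tau d)-q\tau$. There are countably many such
functions. Each has countably many strict local minimizers, since each
minimizer is the unique one on some interval with rational endpoints.
\end{proof}

\section{Lipschitz continuity of a Dini subsolution}

The following monotonicity principle is classical (cf.\ \cite[Chapter VI]{S}).
We prove it in the form that we need.

\begin{lemma}\label{dini}
Let $w\in C[0,T]$ and $g\in L^1(0,T)$. If $\lD_1w<+\infty$ outside a countable
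set and $\lD_1w\leq g$ a.e., then $t\mapsto w(t)-\int_0^tg$ is nonincreasing.
\end{lemma}

\begin{proof}
It suffices to compare the endpoints. Let $\varepsilon>0$. By the
Vitali--Carath\'eodory theorem, $g$ has an lsc majorant with integral at most
$\int g+\varepsilon$. Add to it $\varepsilon+\sum_{n\geq1}1_{O_n}$, where the
open sets $O_n$ contain the points at which $\lD_1w\leq g$ fails and
$|O_n|\leq2^{-n}\varepsilon$. We get an lsc function $\psi$ with
$\int\psi\leq\int g+(T+2)\varepsilon$ and $\psi>\lD_1w$ outside a countable
set $N$. Thus $W(t):=w(t)-\int_0^t\psi$ is continuous and $\lD_1W<0$ outside
$N$.

If $W(T)>W(0)$, choose $c\in(W(0),W(T))\setminus W(N)$ and let $t$ be the last
point with $W(t)=c$. Then $t\notin N$ and $\lD_1W(t)\geq0$, a contradiction.
Hence $W(T)\leq W(0)$, and we let $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{tool}
Let $U$ be convex, $w:U\to\R$ continuous, and $C\geq0$. Suppose that, for
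every $d$, $\lD_dw<+\infty$ n.e.\ along $d$ and $\lD_dw\leq C$ essentially
along $d$. Then $w$ is $C$-Lipschitz.
\end{theorem}

\begin{proof}
Let $u,u+Td\in U$ with $T>0$. There are points $u_k\to u$ on whose $d$-lines
$\lD_dw\leq C$ a.e. For large $k$ the segment $[u_k,u_k+Td]$ lies in $U$, and
Lemma \ref{dini} gives $w(u_k+Td)-w(u_k)\leq CT$. Let $k\to\infty$.
\end{proof}

\begin{remark}\label{asplund}
The analogous statement for viscosity subsolutions, \cite[Theorem 3.1]{OV}, is
known to hold in Asplund spaces \cite[Theorem 3.52]{M}. It holds in no other
Banach space. A non-Asplund space has an equivalent norm $\|\cdot\|_e$ that is
nowhere Fr\'echet differentiable \cite[Chapter I]{DGZ}. By convexity this norm
has no Fr\'echet supergradients, and so neither does $w=\|\cdot\|_e^{1/2}$.
Thus $w$ is a viscosity subsolution of every first-order equation, but it is
not Lipschitz near $0$.
\end{remark}

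\section{The optimal value function as a Dini solution}

The following two conditions are in force throughout this section.

\medskip
\noindent\textbf{Assumptions on the problem:}

(C1) $v$ is finite and continuous, and $S(Q):=\bigcup_{u\in Q}S(u)$ is
separable for every compact $Q\subset U$.

(C2) $\Z$ is a real normed space, $K\subset\Z$ is nonempty,
$G:X\times U\to\Z$ is continuous, and $G(x,u)\in K$ whenever $x\in\Phi(u)$.
\medskip

The continuity in (C1) is necessary for $v$ to be Lipschitz. The separability
holds if $X$ is separable, and also under inf-compactness, which places $S(Q)$
in a finite union of compact sets. Condition (C2) lets us leave constraints
out of the system $G\in K$; in particular, $\Z=\{0\}$ is always allowed.

For $x\in S(u)$ and $z\in\Z$, define the \emph{price} of $z$ by
\begin{equation}\label{price}
\pi(x,u;z):=\inf_{\eta>0}\ \sup\left\{\frac{v(u)-f(x',u)}{s}:
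\begin{array}{l}x'\in B(x,\eta),\ 0<s<\eta,\\
\dist(G(x',u)-sz,K)<\eta s\end{array}\right\},
\end{equation}
with $\sup\emptyset=-\infty$. This is the rate at which the objective can be
lowered near $x$ when $K$ is translated in the direction $z$. Up to sign, it
is a localized subderivative of the usual perturbation function. Note that the
parameter $u$ is frozen in \eqref{price}. Put
\begin{align*}
\Theta(x,u,d)&:=\uD_df_x(u)+\pi\bigl(x,u;D_dG_x(u)\bigr),\\
\sigma(u,d)&:=\inf_{x\in S(u)}\Theta(x,u,d),
\end{align*}
where $\Theta:=+\infty$ if $D_dG_x(u)$ does not exist or one of the two terms
is $+\infty$. The set of \emph{multipliers} at $x$ is
\[
\Lambda(x,u):=\{\lambda\in\Z^*:\pi(x,u;z)\leq\langle\lambda,z\rangle
\text{ for all }z\in\Z\}.
\]

\begin{remark}[Lagrange multipliers]\label{mult}
Suppose that, for some $r\geq0$,
\begin{equation}\label{aug}
f(x',u)+\langle\lambda,y\rangle+r\|y\|^2\geq v(u)
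\end{equation}
whenever $x'$ is near $x$, $y$ is near $0$, and $G(x',u)-y\in K$. Then
$\lambda\in\Lambda(x,u)$. Indeed, each pair $(x',s)$ in \eqref{price} provides
such a $y$ with $\|y-sz\|<\eta s$, so its quotient is at most
$\langle\lambda,z\rangle+O(\eta)$. Condition \eqref{aug} is a local form of
the one defining augmented Lagrange multipliers \cite{R}.

It holds with $r=0$ if $x$ is a local minimizer of $L(\cdot,\lambda,u)$ on $X$
and $\langle\lambda,k-G(x,u)\rangle\leq0$ for all $k\in K$. This covers every
Lagrange multiplier of a program that is convex in $x$, including conic and
semi-infinite programs. It also gives $0\in\Lambda(x,u)$ when $x$ is an
interior point of $\Phi(u)$.
\end{remark}

\begin{remark}[Exact penalties]\label{pen}
Call $\kappa\geq0$ an \emph{exact penalty} at $x\in S(u)$ if $x$ is a local
minimizer of $f(\cdot,u)+\kappa\dist(G(\cdot,u),K)$ on $X$; see \cite{Bu} and
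\cite{C}. Then \eqref{price} gives $\pi(x,u;z)\leq\kappa\|z\|$. For example,
$\kappa=\gamma\tau$ is an exact penalty if $f(\cdot,u)$ is $\gamma$-Lipschitz
near $x$ and the error bound $\dist(x',\Phi(u))\leq\tau\dist(G(x',u),K)$ holds
for $x'$ near $x$.
\end{remark}

Our key lemma says that $v$ is always a Dini subsolution, nearly everywhere,
of the equation $D_dw=\sigma(\cdot,d)$.

\begin{lemma}\label{key}
For every $d$, we have $\lD_dv(u)\leq\sigma(u,d)$ n.e.\ along $d$.
\end{lemma}

\begin{proof}
Fix a $d$-line $\ell$. It is $\sigma$-compact, so $S(\ell)$ is separable. By
continuity of $G$, so is the closed linear span $\Z_1$ of
$G(S(\ell)\times\ell)$. Let $X_0\subset S(\ell)$ and $\Z_0\subset\Z_1$ be
countable dense subsets. For $\xi\in X_0$, $z\in\Z_0$, $b\in\Q$ and rational
$\eta>0$, let $E=E(\xi,z,b,\eta)$ be the set of $u\in\ell$ such that, for all
$x'\in B(\xi,\eta)$ and $0<s<\eta$,
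\begin{equation}\label{class}
\dist(G(x',u)-sz,K)<\eta s\quad\Longrightarrow\quad v(u)\leq f(x',u)+bs.
\end{equation}
Call $u\in E$ an \emph{end} of $E$ if $u+sd\notin E$ for all small $s>0$. The
ends of $E$ are left endpoints of disjoint intervals, so they form a countable
set. There are countably many sets $E$. It is therefore enough to prove the
inequality at a point $u\in\ell$ that is an end of none of them.

Let $x\in S(u)$ satisfy $\Theta(x,u,d)<+\infty$, and put
$z_x:=D_dG_x(u)\in\Z_1$. Take a rational $b>\pi(x,u;z_x)$. Choose a rational
$\eta>0$ such that the supremum in \eqref{price}, with $z_x$ and $2\eta$ in
place of $z$ and $\eta$, is less than $b$. Then choose $\xi\in X_0$ and
$z\in\Z_0$ with $\rho(x,\xi)<\eta$ and $\|z-z_x\|<\eta$. By the triangle
inequality, $u\in E(\xi,z,b,\eta)$.

Since $u$ is not an end, there are $s_k\downarrow0$ such that $u_k:=u+s_kd$
belongs to the same set. As $G(x,u)\in K$, for large $k$ we have
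\[
\dist(G(x,u_k)-s_kz,K)\leq\|G(x,u_k)-G(x,u)-s_kz\|<\eta s_k.
\]
We may thus apply \eqref{class} at $u_k$ with $x'=x$, even though $x$ need not
be feasible for $(P_{u_k})$. This gives
\[
v(u_k)-v(u)\leq f(x,u_k)-f(x,u)+bs_k.
\]
Hence $\lD_dv(u)\leq\uD_df_x(u)+b$. Let $b\downarrow\pi(x,u;z_x)$ and take the
infimum over $x$.
\end{proof}

For the reverse inequality we need some regularity of the chosen solution.

\medskip
\noindent\textbf{Assumptions on a solution $x\in S(u)$, for a direction $d$:}

(D1) $D_{\pm d}f_x(u)$ and $D_{\pm d}G_x(u)$ exist, with
$D_{-d}f_x(u)=-D_df_x(u)$ and $D_{-d}G_x(u)=-D_dG_x(u)$.

(D2) $D_{\pm d}f_{x'}(u)$ and $D_{\pm d}G_{x'}(u)$ exist for $x'$ near $x$. As
functions of $x'$, the former are lsc at $x$ and the latter are continuous at
$x$.

(D3) There is an exact penalty at $x$, and the maps $f_{x'}$ and $G_{x'}$, for
$x'$ near $x$, are Lipschitz with a common constant on a common neighborhood
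of $u$.
\medskip

We say that $x$ is \emph{$d$-regular} in either of two cases: if
$\Lambda(x,u)\neq\emptyset$ and one of (D1), (D2) holds; or if both (D2) and
(D3) hold. In both cases $\Theta(x,u,\pm d)<+\infty$. For $C^1$ data, every
solution with a multiplier or an exact penalty is $d$-regular for all $d$.

\begin{lemma}\label{lagr}
Nearly everywhere along $d$, for every $x\in S(u)$ satisfying {\rm(D1)} or
{\rm(D2)} and every $\lambda\in\Lambda(x,u)$,
\[
\lD_dv(u)\leq\Theta(x,u,d)\leq D_dL(x,\lambda,u)
\leq-\Theta(x,u,-d)\leq-\lD_{-d}v(u).
\]
\end{lemma}

\begin{proof}
The outer inequalities follow from Lemma \ref{key}, and
$\Theta(x,u,\pm d)\leq D_{\pm d}L(x,\lambda,u)$ by the definition of
$\Lambda$. It remains to show that $D_dL+D_{-d}L\leq0$. This is clear under
(D1).

For (D2), let $\ell$ and $\Z_1$ be as in the preceding proof, and choose a
sequence $\mu_i\in\Z^*$ that separates the points of $\Z_1$. Apply Lemma
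\ref{corner}, with $X_1=S(\ell)$, to $f$ and to all the functions
$\pm\langle\mu_i,G\rangle$. Outside a countable subset of $\ell$, every
$x\in S(u)$ with (D2) then satisfies
\[
D_df_x(u)+D_{-d}f_x(u)\leq0,\qquad D_dG_x(u)+D_{-d}G_x(u)=0.
\]
This gives the claim for all $\lambda$ at once.
\end{proof}

\begin{lemma}\label{exact}
Let $\ell$ be a $d$-line. At almost every $u\in\ell$ where $v|_\ell$ is
differentiable, every $d$-regular $x\in S(u)$ satisfies
\[
D_dv(u)=\sigma(u,d)=\Theta(x,u,d).
\]
\end{lemma}

\begin{proof}
Write $t$ for $u_0+td$. By Lemma \ref{key}, we need only prove
$v'(t)\geq\Theta(x,t,d)$. Lemma \ref{lagr} does this in the first case of
$d$-regularity, so we consider solutions satisfying (D2) and (D3).

Keep the sets $X_0$ and $\Z_0$. Consider an open interval $I\subset\ell$ with
rational endpoints, $\xi\in X_0$, $z\in\Z_0$, $a\in\Q$, and positive rationals
$\varepsilon,\eta,M$, such that $f_{x'}$ and $G_{x'}$ are $M$-Lipschitz on $I$
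for all $x'\in B(\xi,\eta)$. Let $F$ be the set of $t\in I$ such that, for all
$x'\in B(\xi,\eta)$, the derivatives below exist and
\begin{gather}
D_df_{x'}(t)\geq a,\qquad\|D_dG_{x'}(t)-z\|\leq\varepsilon,\label{F1}\\
v(t)\leq f(x',t)+M\dist(G(x',t),K).\label{F2}
\end{gather}
There are countably many sets $F$. Lebesgue's density theorem holds for
arbitrary sets and outer measure \cite[Chapter IV]{S}. Hence, for all $t$
outside a null set and every $F$ containing $t$,
\begin{equation}\label{dens}
\omega(s):=s-|F\cap[t-s,t]|=o(s)\qquad\text{as }s\downarrow0.
\end{equation}
Fix such a $t$ at which $v'(t)$ exists and the inequality of Lemma \ref{key}
holds.

Let $t\in F$. Suppose that $\varphi$ is $M'$-Lipschitz on $I$ and has a
nonnegative right derivative on $F$. The measurable set $\{\varphi'<0\}$
misses $F$, so $\varphi(t)-\varphi(t-s)\geq-M'\omega(s)$. By \eqref{F1}, this
applies to $\varphi(\tau)=f(x',\tau)-a\tau$ and to
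$\varphi(\tau)=\varepsilon\tau-\langle\mu,G(x',\tau)-\tau z\rangle$ with
$\|\mu\|\leq1$. We obtain, uniformly in $x'\in B(\xi,\eta)$,
\begin{equation}\label{unif}
\begin{gathered}
f(x',t-s)\leq f(x',t)-as+o(s),\\
\|G(x',t)-G(x',t-s)-sz\|\leq\varepsilon s+o(s).
\end{gathered}
\end{equation}

Now let $x\in S(t)$ satisfy (D2) and (D3). Fix a rational $M$ larger than the
penalty and the Lipschitz constant in (D3). Put $z_x:=D_dG_x(t)$ and
$\pi:=\pi(x,t;z_x)$. The number $\pi$ is finite, by Remark \ref{pen} and
because $v'(t)\leq\Theta(x,t,d)$. Given a rational $\varepsilon>0$, choose
$a\in\Q$ and $z\in\Z_0$ with
\[
D_df_x(t)-\varepsilon<a<D_df_x(t),\qquad\|z-z_x\|<\varepsilon.
\]
By (D2) and (D3), we can choose $I\ni t$ and $B(\xi,\eta)\ni x$ so small that
the corresponding set $F$ is defined and contains $t$.

By \eqref{price}, there are $x_k\to x$ and $s_k\downarrow0$ with
\[
\dist(G(x_k,t)-s_kz_x,K)=o(s_k),\qquad f(x_k,t)=v(t)-\pi s_k+o(s_k).
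\]
By \eqref{dens}, there are $r_k>0$ with $t-r_k\in F$ and $r_k/s_k\to1$. The
second line of \eqref{unif} gives
$\dist(G(x_k,t-r_k),K)\leq2\varepsilon s_k+o(s_k)$. Using \eqref{F2} at
$t-r_k$, and then the first line of \eqref{unif}, we get
\begin{align*}
v(t-r_k)&\leq f(x_k,t-r_k)+2M\varepsilon s_k+o(s_k)\\
&\leq v(t)-(\pi+a-2M\varepsilon)s_k+o(s_k).
\end{align*}
Therefore $v'(t)\geq\Theta(x,t,d)-(2M+1)\varepsilon$. Since $M$ does not
depend on $\varepsilon$, the lemma follows.
\end{proof}

We can now prove the main result. Local versions follow by applying it to
balls.

\begin{theorem}\label{main}
Consider problem \eqref{problem}, with $U$ open and convex in a normed space.
Assume {\rm(C1)} and {\rm(C2)}, and let $C\geq0$.
\begin{enumerate}
\item[(i)] If, for every $d$, $\sigma(\cdot,d)<+\infty$ n.e.\ along $d$ and
$\sigma(\cdot,d)\leq C$ essentially along $d$, then $v$ is $C$-Lipschitz.

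\item[(ii)] Suppose that, for every $d$, $S(u)$ contains a $d$-regular point
n.e.\ along $d$. Then $v$ is $C$-Lipschitz if and only if
$\sigma(\cdot,d)\leq C$ essentially along every $d$.

\item[(iii)] Under the hypothesis of {\rm(ii)}, $v$ is absolutely continuous
on a segment $[u,u+Td]\subset U$ if and only if $t\mapsto\sigma(u+td,d)$ has
an integrable majorant on $[0,T]$. In that case
\[
v(u+Td)-v(u)=\int_0^T\Theta(x_t,u+td,d)\,dt
\]
for any choice of $d$-regular points $x_t\in S(u+td)$.

\item[(iv)] Suppose that for every $u$ and $d$ we are given some $x\in S(u)$
satisfying {\rm(D1)} or {\rm(D2)}, and some $\lambda\in\Lambda(x,u)$. Then $v$
is $C$-Lipschitz if and only if, for these choices,
\[
D_dL(x,\lambda,u)\geq-C\quad\text{essentially along every }d.
\]
Moreover, $D_dL$ may replace $\Theta$ in the formula of {\rm(iii)}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Combine Lemma \ref{key} and Theorem \ref{tool}.

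(ii) A $d$-regular point makes $\sigma(u,d)<+\infty$, so sufficiency follows
from (i). If $v$ is $C$-Lipschitz, it is differentiable a.e.\ on each
$d$-line, and Lemma \ref{exact} gives $\sigma(\cdot,d)=D_dv\leq C$ a.e.\ on
that line.

(iii) Put $w(t):=v(u+td)$. By Lemma \ref{key}, $\lD_{\pm1}w<+\infty$ outside a
countable set. If $g$ is an integrable majorant, then $w-\int_0^tg$ is
nonincreasing by Lemmas \ref{key} and \ref{dini}. Hence $w'$ exists a.e.\ and
is integrable. Apply Lemma \ref{dini} again, in both directions, with the
majorants $\pm w'$. This gives $w(t)=w(0)+\int_0^tw'$, so $w$ is absolutely
continuous. Conversely, if $w$ is absolutely continuous, Lemma \ref{exact}
gives $w'(t)=\sigma(u+td,d)=\Theta(x_t,u+td,d)$ a.e. This proves both the
integrability and the formula.

(iv) By Lemma \ref{lagr}, n.e.\ along $d$,
\[
\lD_{-d}v(u)\leq-D_dL(x,\lambda,u)<+\infty
\quad\text{and}\quad D_dL(x,\lambda,u)\geq\lD_dv(u).
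\]
The first relation and Theorem \ref{tool} prove sufficiency, and the second
proves necessity. The same lemma shows that $D_dL=\Theta$ at all but countably
many of the points where $v$ is differentiable along a given $d$-line.
\end{proof}

When the constraints are inactive, the directional derivatives need not even
exist.

\begin{corollary}\label{inactive}
Let $U$ be convex. Suppose that for every $u$ and $d$ we are given
$x\in S(u)$ such that $x\in\Phi(u')$ for all $u'$ near $u$, the functions
$x'\mapsto\lD_{\pm d}f_{x'}(u)$ are lsc at $x$, and $\lD_df_x(u)>-\infty$.
Then $v$ is $C$-Lipschitz if and only if $\lD_df_x(u)\geq-C$ essentially along
every $d$.
\end{corollary}

\begin{proof}
We have $v\leq f_x$ near $u$, with equality at $u$. Thus
$\lD_{\pm d}v(u)\leq\lD_{\pm d}f_x(u)$, which proves necessity. Together with
Lemma \ref{corner}, it gives $\lD_{-d}v(u)\leq-\lD_df_x(u)$ n.e.\ along $d$,
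and Theorem \ref{tool} proves sufficiency.
\end{proof}

\begin{remark}[The theorem of Ochoa and Vera de Serio]
Assume the hypotheses of \cite[Theorem 4.5]{OV}, with $X$ closed in its
ambient space, as is implicit there. If $\Phi$ is constant, replace $X$ by
that set. Then $S(u)\neq\emptyset$ and (C1) holds, by inf-compactness and
\cite[Theorem 2.2, Remarks 4.1 and 4.2]{OV}. Every $(u,x)$ with $x\in S(u)$ is
interior to $\gph\Phi$. Assumption (A3) of \cite{OV}, applied to subsequences,
says that $D_df_{x'}(u)$ is lsc in $x'$ at $x$. Hence Corollary \ref{inactive}
applies, as does Theorem \ref{main}(iv) with $\Z=\{0\}$. It shows that $v$ is
$C_0$-Lipschitz on every open ball on which their assumption (A4) holds with
the constant $C_0$. Their assumptions (H1) and (H2) on $\Y$ are not used.
\end{remark}

The last two corollaries involve no derivatives.

\begin{corollary}\label{penalty}
Let $U$ be convex. Suppose that for every $u$ there are $x\in S(u)$, an exact
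penalty $\kappa(u)$ at $x$, and numbers $\alpha(u),\beta(u)\geq0$ such that,
for $u'$ near $u$,
\[
f(x,u')-f(x,u)\leq\alpha(u)\|u'-u\|,\qquad
\|G(x,u')-G(x,u)\|\leq\beta(u)\|u'-u\|.
\]
If $\alpha+\kappa\beta\leq C$ essentially along every $d$, then $v$ is
$C$-Lipschitz.
\end{corollary}

\begin{proof}
For rational $q\geq0$, replacing $f$ by $f+q\dist(G,K)$ changes neither $v$
nor $S$. Apply Lemma \ref{key} to each of these problems, with the trivial
system $\Z=\{0\}$ in (C2). If $q\geq\kappa(u)$, then $x$ is a local minimizer
of the new objective on $X$, so the price is zero. Thus, n.e.\ along $d$,
$\lD_dv(u)\leq\alpha(u)+q\beta(u)$ for all rational $q\geq\kappa(u)$. Now use
Theorem \ref{tool}.
\end{proof}

In view of Remark \ref{pen}, an error bound at one solution of each $(P_u)$
suffices here, on a neighborhood whose size may depend arbitrarily on $u$. By
contrast, the R-regularity used in \cite{MM} is an error bound on a common
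neighborhood for all nearby parameters.

\begin{corollary}\label{calm}
Let $U$ be convex and $S(u)\neq\emptyset$ for all $u$. Then $v$ is
$C$-Lipschitz if and only if for every $u$ there is some $x\in S(u)$ such
that, for each $\varepsilon>0$,
\[
f(x',u')\geq v(u)-(C+\varepsilon)\|u'-u\|
\quad\text{for all }(u',x')\in\gph\Phi\text{ near }(u,x).
\]
\end{corollary}

\begin{proof}
Necessity follows from $f(x',u')\geq v(u')$. For sufficiency, rewrite $(P_u)$
as the minimization of $f(x,y)$ over $(y,x)\in\gph\Phi$ subject to
$y-u\in\{0\}$. The value function is unchanged, and (C1) and (C2) hold. The
new objective does not depend on $u$, and the new constraint has derivative
$-d$. The points $(y',x')$ entering the price of $-d$ satisfy
$\|y'-u\|<(1+\eta)s$, so that price is at most $C$. Apply Theorem
\ref{main}(i).
\end{proof}

The condition in Corollary \ref{calm} is Clarke's calmness
\cite[Section 6.4]{C}, with modulus $C$, at one solution. The proof shows
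that, after this reformulation, the hypothesis of Theorem \ref{main}(i) is
necessary for every problem whose infima are attained.

\section{Finite dimensional parameter spaces}

\subsection{Sobolev regularity and the envelope formula}

Let $\Y=\R^m$, with canonical basis $e_1,\dots,e_m$. Let $P(u)$ be the set of
all vectors $\nabla_uL(x,\lambda,u)$ such that $x\in S(u)$, the partial
derivatives of $f_x$ and $G_x$ exist at $u$, and $\lambda\in\Lambda(x,u)$.

\begin{theorem}\label{sobolev}
Assume {\rm(C1)}, {\rm(C2)}, that $f$ is continuous, and that
$P(u)\neq\emptyset$ for all $u$. Let $p$ be any selection of $P$ and let
$1\leq q\leq\infty$. Then $v\in W^{1,q}_{\rm loc}(U)$ if and only if $\|p\|$
has a majorant in $L^q_{\rm loc}(U)$. In that case,
\[
P(u)=\{\nabla v(u)\}\qquad\text{for a.e. }u\in U.
\]
\end{theorem}

\begin{proof}
A continuous function belongs to $W^{1,q}_{\rm loc}$ if and only if it is
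locally absolutely continuous on almost every line parallel to an axis and its
classical partial derivatives are in $L^q_{\rm loc}$. These are then its weak
derivatives \cite[Section 2.1]{Z}. Note also that
\begin{equation}\label{coord}
\sigma(u,\pm e_i)\leq\pm\zeta_i\qquad\text{for all }\zeta\in P(u).
\end{equation}

Suppose that $\|p\|\leq g\in L^q_{\rm loc}$. On almost every $e_i$-line, $g$
is locally integrable. On such a line, \eqref{coord} and Lemmas \ref{key} and
\ref{dini} bound the absolute value of each increment of $v$ by the
corresponding integral of $g$. Hence $v\in W^{1,q}_{\rm loc}$.

For the converse, since $U$ is $\sigma$-compact, we may run the proof of Lemma
\ref{key} with $U$ in place of $\ell$. The sets $E\subset U$ defined by
\eqref{class} are closed in $U$, because $v$, $f$ and $G$ are continuous. The
set of ends of $E$ in the direction $d$ is
\[
E\cap\bigcup_{n}\bigcap_{k>n}\{u:u+[1/k,1/n]d\subset U\setminus E\}.
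\]
It is Borel and meets each $d$-line in a countable set, so it is null. Thus
$\lD_{\pm e_i}v\leq\sigma(\cdot,\pm e_i)$ a.e.\ in $U$. If
$v\in W^{1,q}_{\rm loc}$, its partial derivatives exist a.e., and
\eqref{coord} forces $P(u)=\{\nabla v(u)\}$ a.e. In particular,
$p\in L^q_{\rm loc}$.
\end{proof}

\subsection{Scope and sharpness of the assumptions}

In the examples, $\Y=\R$ and $U=(-1,1)$ unless stated otherwise.

\begin{example}[No constraint qualification]
Let $X=[-1,1]$, $f=u^2x$, $K=\{0\}$, and $G=u^3(x-\sin(1/u))$, with
$G(x,0)=0$. The data are $C^1$. For $u\neq0$ we have $\Phi(u)=\{\sin(1/u)\}$.
Hence $\Phi$ is not inner semicontinuous at any point $(0,x)$, and the Aubin
property, R-regularity and Robinson's condition all fail there. The numbers
$\lambda=-1/u$ are multipliers, as is $\lambda=0$ for $u=0$. They are
unbounded, but $\nabla_uL=2u\sin(1/u)-\cos(1/u)$ is bounded. Since
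$|v(u)|\leq u^2$, (C1) holds, and Theorem \ref{main}(iv) gives the exact
Lipschitz constant of $v$.
\end{example}

\begin{example}[The viscosity property can fail]\label{notvisc}
Let $\Phi(u)=X=[0,1]$ and $f(x,u)=-xu^2/(x^2+u^2)$, with $f(0,0)=0$. Then $f$
is continuous and each $f_x$ is smooth. The derivative
$f_x'(u)=-2x^3u/(x^2+u^2)^2$, with $f_0'=0$, is bounded by $1$ and is
continuous in $x$ for each $u$. So all the hypotheses of
\cite[Lemma 4.3 and Theorem 4.5]{OV} hold. However, $v(u)=-|u|/2$ has the
Fr\'echet supergradient $\zeta=-1/2$ at $0$, and for $d=1$,
\[
-\zeta d+\inf_{x\in S(0)}D_df_x(0)=\tfrac12>0.
\]
Thus $v$ is not a viscosity subsolution at $0$, contrary to
\cite[Lemma 4.3]{OV}. In the proof of that lemma, the remainder $o(s_k)$ is
not uniform in $x_k$.
\end{example}

\begin{example}[Semicontinuity and separability]
Let $g(u)=u^2\sin(u^{-2})$ with $g(0)=0$, let $\Phi(u)=X=[-1,1]$, and put
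\[
f(x,u)=g(u)+\min\{(1+g'(u)^2)|x-u|,\ u^2\}.
\]
Then $f$ is continuous and directionally differentiable in $u$. The point
$x=u$ is optimal and satisfies $D_{\pm1}f_x(u)\geq0$. Yet $v=g$ is not
Lipschitz near $0$. With the usual metric on $X$, the only hypothesis of
Corollary \ref{inactive} that fails is the lower semicontinuity in $x$. With
the discrete metric, the only one that fails is the separability in (C1).
\end{example}

\begin{example}[Continuity and exceptional points]
Minimize $-x$ over $X=[0,1]$ subject to $ux\leq0$. Take $(x,\lambda)=(1,0)$
for $u\leq0$ and $(x,\lambda)=(0,1/u)$ for $u>0$. Then $\nabla_uL=0$
everywhere, while $v$ jumps at $0$. So continuity cannot be omitted from (C1).
If the objective is changed to $-ux$, then $v\equiv0$, while the pair
$(x,\lambda)=(1,0)$ gives $\sigma(0,1)\leq-1$. So the exceptional set in Lemma
\ref{key} can be nonempty.
\end{example}

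\begin{example}[Countable sets cannot be replaced by null sets]
Let $X\subset\R^2$ be the graph of the Cantor function, $U=(0,1)$, $f=x_2$,
$G=x_1-u$ and $K=\{0\}$. Then $v$ is the Cantor function, although
$\sigma(\cdot,\pm1)=0$ a.e. Hence, in Theorem \ref{main}(i), it is not enough
that $\sigma<+\infty$ almost everywhere.
\end{example}

\begin{example}[Stationarity is not enough]
Whitney \cite{W} constructed $W\in C^1(\R^2)$ that is not constant on an arc
of critical points. We may assume that its critical values contain $[-1,1]$.
Let $X=\R^2$, $f=W(x)$, $G=W(x)^3-u$ and $K=\{0\}$. Every $(P_u)$ has a
solution with $\nabla_xf=0$. There $\lambda=0$ satisfies the
Karush--Kuhn--Tucker conditions and gives $\nabla_uL=0$. But $v(u)=u^{1/3}$.
Thus, for nonconvex $C^1$ problems, $\Lambda(x,u)$ cannot be replaced by the
set of all Karush--Kuhn--Tucker multipliers. A related failure is discussed in
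\cite[Section 5]{BPT}.
\end{example}

\begin{thebibliography}{99}

\bibitem{BY} K. Bai and J. J. Ye, \emph{Directional necessary optimality
conditions for bilevel programs}, Math. Oper. Res. 47 (2022), 1169--1191.

\bibitem{BPT} J. Bolte, E. Pauwels and C. Traor\'e, \emph{The adjoint state
method for parametric definable optimization without smoothness or
uniqueness}, arXiv:2603.26503 (2026).

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of
Optimization Problems}, Springer, 2000.

\bibitem{Bu} J. V. Burke, \emph{Calmness and exact penalization}, SIAM J.
Control Optim. 29 (1991), 493--497.

\bibitem{C} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley,
1983.

\bibitem{DGZ} R. Deville, G. Godefroy and V. Zizler, \emph{Smoothness and
Renormings in Banach Spaces}, Longman, 1993.

\bibitem{GD} J. Gauvin and F. Dubeau, \emph{Differential properties of the
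marginal function in mathematical programming}, Math. Programming Stud. 19
(1982), 101--119.

\bibitem{GLYZ} L. Guo, G.-H. Lin, J. J. Ye and J. Zhang, \emph{Sensitivity
analysis of the value function for parametric mathematical programs with
equilibrium constraints}, SIAM J. Optim. 24 (2014), 1206--1237.

\bibitem{LMNW} V. S. T. Long, B. S. Mordukhovich, N. M. Nam and L. White,
\emph{Qualitative and generalized differentiation properties of optimal value
functions with applications to duality}, arXiv:2507.07377 (2025).

\bibitem{MY} W. Mao and J. J. Ye, \emph{Directional subdifferentials of the
value function in Asplund spaces}, arXiv:2608.20241 (2026).

\bibitem{MM} P. Mehlitz and L. I. Minchenko, \emph{R-regularity of set-valued
mappings under the relaxed constant positive linear dependence constraint
qualification with applications to parametric and bilevel optimization},
Set-Valued Var. Anal. 30 (2022), 179--205.

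\bibitem{MS} P. Milgrom and I. Segal, \emph{Envelope theorems for arbitrary
choice sets}, Econometrica 70 (2002), 583--601.

\bibitem{M} B. S. Mordukhovich, \emph{Variational Analysis and Generalized
Differentiation I}, Springer, 2006.

\bibitem{OV} P. Ochoa and V. N. Vera de Serio, \emph{A viscosity solution
approach to regularity properties of the optimal value function}, arXiv
preprint, December 2020.

\bibitem{R} R. T. Rockafellar, \emph{Augmented Lagrange multiplier functions
and duality in nonconvex programming}, SIAM J. Control 12 (1974), 268--285.

\bibitem{S} S. Saks, \emph{Theory of the Integral}, 2nd ed., Warsaw, 1937.

\bibitem{W} H. Whitney, \emph{A function not constant on a connected set of
critical points}, Duke Math. J. 1 (1935), 514--517.

\bibitem{Z} W. P. Ziemer, \emph{Weakly Differentiable Functions}, Springer,
1989.

\end{thebibliography}

\end{document}
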